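\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\title{Singular Equilibria of Stochastic Gradient Descent over $\mathcal{P}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
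With a small constant step, stochastic gradient descent (SGD) is expected to settle into a regime of small fluctuations around a minimizer. We show that, for a broad class of problems over the Wasserstein space $\calP_2$, this regime cannot consist of densities. The class is that of losses built from noisy measurements whose features have a kink, and it includes mean-field two-layer networks. On the region swept by the kinks, the iterates become asymptotically singular from every initial measure, and every stationary law is carried by singular measures. Neither convexity nor weak interaction is assumed. The same happens for steps $n^{-a}$ with $a$ below an explicit exponent, which tends to the Robbins--Monro value $1/2$ in high dimension. The loss can then approach its minimum while the total variation distance to the minimizer approaches one. For the Gaussian approximation of SGD we prove singularity under a spectral condition on the noise, and linear growth of entropy for smooth dynamics of Langevin type. The proofs rest on an information inequality that holds under feedback.
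\end{abstract}

\section{Introduction}\label{sec:introduction}

The long-time behavior of the stochastic gradient iteration~\cite{RM51}
\[
x_{n+1}=x_n-h_n\nabla_xf(x_n,\gamma_n)
\]
is well understood for smooth, strongly convex losses on $\R^d$. With a small constant step $h$, the iterates approach a stationary law concentrated within distance $\mathcal O(\sqrt h)$ of the minimizer~\cite{DDB20}. With steps of order $n^{-a}$, they converge in mean square for every $0<a<1$~\cite{BM11}. In particular, the Robbins--Monro condition $\sum_nh_n^2<\infty$ is not needed.

In mean-field learning~\cite{CB18,MMN18} and in distribution reconstruction, the unknown is a probability measure. One minimizes $E(\rho)=\E_\gamma[\calE_\gamma(\rho)]$ over $\calP_2(\calX)$ by the iteration
\begin{equation}\label{eq:SGD}
\rho_{n+1}=\bigl(\Id-h_nu_{\gamma_n}(\cdot,\rho_n)\bigr)_\#\rho_n,
\qquad
u_\gamma(\cdot,\rho):=\nabla_x\frac{\delta\calE_\gamma}{\delta\rho}(\rho).
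\end{equation}
Oprea, Li and Yang~\cite{OLY26} replace $u_\gamma$ by a Gaussian field with the same mean and covariance, and bound the resulting weak error by $\mathcal O(h^2)$. In continuous time, the corresponding stochastic PDE was constructed by Gess, Gvalani and Konarovskyi~\cite{GGK22}, and second-order weak accuracy of a modified version was proved by Gess, Kassing and Konarovskyi~\cite{GKK23}. These estimates hold on bounded time intervals. They leave open the question that motivates such approximations in~\cite{OLY26}, namely what the dynamics does in the long run.

We study the most basic form of this question. Suppose that $E$ has a minimizer with a smooth density, and start from a density. Each step of~\eqref{eq:SGD} is a bi-Lipschitz change of variables, so every iterate has a density. \emph{Does the iteration settle among densities?}

The first difficulty is feedback. All particles are moved by the same random map. For compositions of \emph{independent} random maps, volume contraction and singular equilibria are classical~\cite{LJ85,LY88,Bax89}. In~\eqref{eq:SGD}, however, each map depends on the current measure and pushes it toward the minimizer. The restoring drift is of order $h$ per step, while the concentrating effect of the noise is of order $h^2$. The interaction is therefore not a perturbation. The second difficulty is that the loss gives no warning: in our examples it stays within $\mathcal O(h)$ of its minimum while the density is destroyed.

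We answer the question in the negative in three settings.
\begin{itemize}
\item Theorem~\ref{thm:main} concerns SGD itself. If the loss is built from noisy measurements whose features have a kink, then at most times the iterates are nearly singular on the region swept by the kinks. Every stationary law is carried by measures that are singular there. The target and the initialization are arbitrary. For squared-ReLU-type kinks on the torus $\T^d$, the conclusion holds for steps $n^{-a}$ with $a<\frac12-\frac1{2d}$, and it can fail for every $a>\frac12$.
\item Theorem~\ref{thm:gauss} concerns the Gaussian flow. If the divergence of the noise has non-summable Fourier amplitudes, no bounded feedback can maintain a density.
\item Theorem~\ref{thm:smooth} shows that the phenomenon also occurs with analytic coefficients. For Gaussian flows of Langevin type, including one that matches finitely many moments, the entropy grows linearly outside a discrete set of parameters.
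\end{itemize}

The closest earlier work is the study of stochastic collapse by Chen, Kunin, Yamamura and Ganguli~\cite{CKYG23}. They show that a finite-dimensional diffusion model of SGD is locally attracted to invariant sets, such as those where neurons coincide, when the noise dominates the curvature of the loss. Our results are global and allow arbitrarily small steps, and the main one concerns the discrete algorithm. Other known biases come from the slow drift along a manifold of minimizers~\cite{LWA22}, or from weight decay combined with noise injected independently into each particle~\cite{LJM26}. Ergodicity of mean-field equations with common noise has been studied for additive noise~\cite{DMT24} and for divergence-free noise~\cite{GGM26}; both preserve volume. Clustering of coupled oscillators under common noise was observed in~\cite{GKM09}.

The proof has two parts. First, one step of SGD leaves a mark on the square root of the density. The marks of different samples are almost orthogonal, so a measure with a density would reveal the last sample with great precision. Second, an information inequality shows that, on average, the state cannot reveal much more about the last step than it contributes to the next one. When the labels are noisy, that contribution is bounded. The inequality is in the spirit of Furstenberg's entropy~\cite{Fur63,Bax89} and of the fluctuation theorem with feedback of Sagawa and Ueda~\cite{SU10}. We apply it to a copy of the square root of the density observed in white noise.

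Section~\ref{sec:background} develops these tools. Section~\ref{sec:main} states and proves the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} describes what is left open.

\section{Mathematical background}\label{sec:background}

The domain $\calX$ is either an open convex subset of $\R^d$ or the torus $\T^d=(\R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. We put $\bH:=L^2(\calX;\R)$ and $\rho(f):=\int f\,d\rho$. Positive constants $c,C$ may change from line to line.

\subsection{Half-densities}

Let $\psi_\rho\in\bH$ be the square root of the density of the absolutely continuous part of $\rho$, so that $\|\psi_\rho\|\le1$. For compact $K\subset\calX$, define
\[
a_K(\rho):=\int_K\psi_\rho\,dx .
\]
This vanishes exactly when $\rho$ is singular on $K$. If $a_K(\rho)\le\varepsilon$, then all but $\varepsilon$ of the mass in $K$ lies on a set of volume at most $\varepsilon$: take $\{\psi_\rho>1\}\cap K$ together with a null set carrying the singular part.

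On the torus we write $a:=a_{\T^d}$ and $H(\rho):=\int\rho\log\rho\,dx\ge0$. By Jensen's inequality, $a(\rho)\ge e^{-H(\rho)/2}$. If $a(\rho_n)\to0$, the total variation distance from $\rho_n$ to any fixed density tends to one.

Let $T:\calX\to\calX$ be such that $T-\Id$ is $\frac12$-Lipschitz, and let $J_T$ be its Jacobian determinant. Define $U_T\psi:=(\psi J_T^{-1/2})\circ T^{-1}$ on $T(\calX)$, and $U_T\psi:=0$ elsewhere. Bi-Lipschitz maps preserve the Lebesgue decomposition. By a change of variables, $U_T$ is a linear isometry of $\bH$ into itself, and
\begin{equation}\label{eq:half}
\psi_{T_\#\rho}=U_T\psi_\rho,\qquad U_T^*e=(e\circ T)J_T^{1/2}.
\end{equation}

\subsection{A backward testing inequality}

We use the Donsker--Varadhan inequality for the relative entropy,
\begin{equation}\label{eq:DV}
\int f\,d\nu'\le\KL(\nu'\|\nu)+\log\int e^f\,d\nu .
\end{equation}
In the next lemma, $\omega=(\omega_0,\dots,\omega_{n-1})$ records $n$ steps and $z$ is a noisy observation of the final state. The test $g_j$ may use the later steps to pull this observation back to time $j+1$.

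\begin{lem}\label{lem:backward}
Let $P$ be a probability measure on $\Omega$. Let $\nu$ and $\nu_\omega$, $\omega\in\Omega^n$, be probability measures on a second space, with $\nu_\omega$ measurable in $\omega$ and $\KL(\nu_\omega\|\nu)<\infty$. Let $g_j(\omega_j,\dots,\omega_{n-1},z)>0$ satisfy $\int g_j\,P(d\omega_j)\le1$ and $\log g_j\in L^1(\nu_\omega)$. Then
\[
\Xi(\omega):=\sum_{j<n}\int\log g_j\,d\nu_\omega-\KL(\nu_\omega\|\nu)
\qquad\text{satisfies}\qquad
\int e^{\Xi}\,dP^{\otimes n}\le1 .
\]
\end{lem}

\begin{proof}
By~\eqref{eq:DV}, $e^\Xi\le\int\prod_jg_j\,d\nu$. For fixed $z$, integrate the product over $\omega_0,\omega_1,\dots,\omega_{n-1}$ in this order. At stage $j$, the only remaining factor that depends on $\omega_j$ is $g_j$.
\end{proof}

It follows that a vector evolving by isometries can only rarely display the step just taken. The steps need not be independent.

\begin{prop}\label{prop:marks}
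For $j<n$ and $\omega'\in\Omega$, let $U_{j,\omega'}$ be a linear isometry of $\bH$ into itself and let $e_{j,\omega'}\in\bH$, both measurable in $\omega'$. Suppose that, for some $\sigma>0$ and all $f\in\bH$,
\begin{equation}\label{eq:bessel}
\int\langle e_{j,\omega'},f\rangle^2P(d\omega')\le\sigma^2\|f\|^2,
\qquad
\int\|e_{j,\omega'}\|^2P(d\omega')\le n\sigma^2 .
\end{equation}
Let $\omega$ be random, with law at most $\Lambda^nP^{\otimes n}$. Fix $\psi_0$ with $\|\psi_0\|\le1$, and put $\psi_{j+1}:=U_{j,\omega_j}\psi_j$. For $D\ge64$, let $M$ be the number of $j<n$ with $\langle e_{j,\omega_j},\psi_{j+1}\rangle^2\ge D\sigma^2$. Then
\[
\bP\Bigl(M\ge\frac{8(3+\log\Lambda)\,n}{\log D}\Bigr)\le e^{-n}.
\]
\end{prop}

\begin{proof}
Identify $\bH$ with $\ell^2$, and let $\nu$ be the law of a sequence $z=(z_i)$ of independent standard normal variables. Put $z(f):=\sum_iz_if_i$ where the series converges, and $z(f):=0$ otherwise. Let $\nu_\omega$ be the translate of $\nu$ by $\sqrt n\,\psi_n$, so that $\KL(\nu_\omega\|\nu)\le n/2$.

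The isometry $\calU_j:=U_{n-1,\omega_{n-1}}\cdots U_{j+1,\omega_{j+1}}$ depends only on the steps after $j$, and $\calU_j\psi_{j+1}=\psi_n$. Define
\[
\zeta_j(\omega'):=z(\calU_je_{j,\omega'}),
\qquad
g_j:=\frac12+\frac{\zeta_j(\omega_j)^2}{16n\sigma^2}\,
\mathbf 1\Bigl\{\int\zeta_j^2\,dP\le8n\sigma^2\Bigr\}.
\]
The indicator does not depend on $\omega_j$, so $\int g_j\,P(d\omega_j)\le1$.

Fix $\omega$. Under $\nu_\omega$, the variable $\zeta_j(\omega')$ is normal with mean $\sqrt n\langle e_{j,\omega'},\psi_{j+1}\rangle$ and variance $\|e_{j,\omega'}\|^2$. By~\eqref{eq:bessel} and Markov's inequality, the indicator equals one with probability at least $3/4$. Moreover, $|\zeta_j(\omega_j)|$ is at least the modulus of its mean with probability at least $1/2$. If $j$ is counted in $M$, then $g_j\ge D/16$ with probability at least $1/4$. Since always $g_j\ge1/2$,
\[
\Xi\ge\frac M4\log\frac D8-n\log2-\frac n2\ge\frac M8\log D-2n .
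\]
Lemma~\ref{lem:backward} gives $\E e^\Xi\le\Lambda^n$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Almost orthogonal test functions}

Our vectors $e_{j,\omega'}$ will oscillate across a thin neighborhood of a hypersurface. The following estimate is a version of the classical $L^2$ bound for generalized Radon transforms~\cite[Chapter XI]{Ste93}. We prove it because we need uniformity under perturbations.

\begin{lem}\label{lem:orth}
Let $p(x,\theta)$ be smooth near $(x_0,\theta_0)\in\R^d\times\R^m$, with $\nabla_xp\ne0$. Suppose that
\begin{equation}\label{eq:rank}
\theta\mapsto\bigl(p,\ \nabla_xp/|\nabla_xp|\bigr)(x_0,\theta)
\quad\text{has rank at least $q$ at $\theta_0$.}
\end{equation}
Let $w=w_0^{(q+1)}$ with $w_0\in C_c^\infty(-1,1)$, and let $O$ and $\Theta$ be sufficiently small balls around $x_0$ and $\theta_0$. If $\tilde p$ is smooth and sufficiently $C^2$-close to $p$ on $O\times\Theta$, and $\tilde\chi\in C_c^\infty(O\times\Theta)$, then
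\[
\int_\Theta\Bigl(\int_O\tilde\chi\,w(\tilde p/\delta)\,f\,dx\Bigr)^2d\theta\le C\delta^{q+1}\|f\|^2,
\qquad0<\delta\le1 .
\]
The constant depends on $\tilde p$ and $\tilde\chi$ only through their $C^{q+3}$ norms.
\end{lem}

\begin{proof}
Choose $q$ coordinates of $\theta$ on which the differential in~\eqref{eq:rank} is injective. It suffices to prove the estimate with the other coordinates frozen, so we take $\theta\in\R^q$. Write $\mathbf n:=\nabla_x\tilde p/|\nabla_x\tilde p|$, let a prime denote evaluation at $\theta'$, and set $\epsilon:=|\theta-\theta'|$. Under the smallness conditions, all the normals lie in a small spherical cap, and
\[
|\tilde p-\tilde p'|+|\mathbf n-\mathbf n'|\ge c\epsilon\quad\text{on }O .
\]
By the $TT^*$ argument and Schur's test, it is enough to prove
\begin{equation}\label{eq:kernel}
\Bigl|\int\tilde\chi\tilde\chi'\,w(\tilde p/\delta)\,w(\tilde p'/\delta)\,dx\Bigr|
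\le C\delta\,(1+\epsilon/\delta)^{-q-1}.
\end{equation}
The slab $\{|\tilde p|\le\delta\}\cap O$ has volume at most $C\delta$. This gives~\eqref{eq:kernel} when $\epsilon\le4\delta/c$.

Otherwise, $|\mathbf n-\mathbf n'|\ge c\epsilon/2$ wherever $|\tilde p|,|\tilde p'|\le\delta$. Let $\zeta$ be the component of $\nabla_x\tilde p'$ orthogonal to $\mathbf n$. On that set $|\zeta|\ge c\epsilon$. Since $\zeta$ vanishes for $\theta=\theta'$, its $x$-derivatives up to order $q+1$ are $\mathcal O(\epsilon)$. The vector field $Z:=|\zeta|^{-2}\zeta\cdot\nabla_x$ satisfies $Z\tilde p=0$ and $Z\tilde p'=1$, and its coefficients and their derivatives are $\mathcal O(1/\epsilon)$. Write $w(\tilde p'/\delta)=\delta^{q+1}Z^{q+1}[w_0(\tilde p'/\delta)]$ and integrate by parts $q+1$ times. No derivative falls on $w(\tilde p/\delta)$, and~\eqref{eq:kernel} follows.
\end{proof}

\section{Singularity results}\label{sec:main}

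We consider independent samples $\gamma_n=(\theta_n,y_n)$. The input $\theta\in\R^m$ has law $\mu$, and $y$ is a label. The sample loss is
\[
\calE_\gamma(\rho)=\ell\Bigl(\int\phi(x,\theta)\,d\rho(x),\,y\Bigr)+\int V\,d\rho ,
\]
where $\phi$ is a feature and $V$ is a regularizer, possibly zero. Then~\eqref{eq:SGD} reads
\begin{equation}\label{eq:step}
\rho_{n+1}=(T^{h_n}_{\theta_n,r_n})_\#\rho_n,
\qquad
T^h_{\theta,r}:=\Id-h\bigl(r\nabla_x\phi(\cdot,\theta)+\nabla V\bigr),
\end{equation}
with residual $r_n:=\partial_1\ell\bigl(\rho_n(\phi(\cdot,\theta_n)),y_n\bigr)$.

\subsection{Main results}

\begin{assumption}\label{ass:main}
There exist $R,\Lambda<\infty$ and a probability measure $\varsigma$ on $[-R,R]$ with $\varsigma(\{0\})=0$ such that the following hold.
\begin{enumerate}
\item[(A1)] $V$ is smooth. The fields $\nabla V$ and $\nabla_x\phi(\cdot,\theta)$ are Lipschitz, uniformly in $\theta\in\operatorname{supp}\mu$. For all small $h$, the maps $T^h_{\theta,r}$ with $\theta\in\operatorname{supp}\mu$ and $|r|\le R$ send $\calX$ into itself.
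\item[(A2)] For every $\rho$, the conditional law of $\partial_1\ell\bigl(\rho(\phi(\cdot,\theta)),y\bigr)$ given $\theta$ is at most $\Lambda\varsigma$.
\end{enumerate}
\end{assumption}

\begin{rmk}\label{rmk:A2}
The invariance in (A1) is automatic on $\R^d$ and $\T^d$. Condition (A2) holds for the square loss when $\phi$ is bounded and $y=f^*(\theta)+\varepsilon$. Here $f^*$ is any bounded function, and $\varepsilon$ is independent bounded noise with a bounded density; take $\varsigma$ uniform. It also holds, with $\Lambda=2$, whenever the residual takes the values $\pm1$.
\end{rmk}

\begin{defi}[Exposed points]\label{def:exposed}
Let $k\ge2$ and $q\ge1$ be integers. A point $x_0\in\calX$ is $(k,q)$-exposed if there is $\theta_0$ such that:
\begin{enumerate}
\item near $\theta_0$, the law $\mu$ has a density bounded above and below by positive constants;
\item near $(x_0,\theta_0)$, one has $\phi=\phi_0+\phi_1\,p_+^k$ with smooth functions $\phi_0,\phi_1,p$;
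\item at $(x_0,\theta_0)$, one has $p=0$, the quantities $\phi_1,\nabla_xp,\nabla_\theta p$ are nonzero, and~\eqref{eq:rank} holds.
\end{enumerate}
\end{defi}

In words, the $k$-th derivative of the feature jumps across a hypersurface through $x_0$, and this hypersurface moves with $q$ degrees of freedom as the sample varies.

\begin{thm}[Main result]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $K$ be a compact set of $(k,q)$-exposed points with $q>2k-3$. Set
\[
\beta:=\frac12-\frac{2k-3}{2q}.
\]
There exist $\bar h>0$ and $C<\infty$ with the following property. For every nonincreasing sequence of steps $0<h_n\le\bar h$, every $\rho_0\in\calP_2(\calX)$, and every $n$ with $A_n:=h_nn^\beta\ge2$,
\begin{equation}\label{eq:main}
\bP\Bigl(\frac1n\sum_{j<n}a_K(\rho_j)^2>\frac{C}{\log A_n}\Bigr)\le C\exp\Bigl(-\frac{n}{\log A_n}\Bigr).
\end{equation}
\end{thm}

\begin{cor}\label{cor:main}
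In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $h_nn^\beta\to\infty$, then $\frac1n\sum_{j<n}a_K(\rho_j)\to0$ almost surely.
\item[(ii)] For a constant step $h\le\bar h$, every stationary law of~\eqref{eq:step} is carried by measures that are singular on $K$.
\item[(iii)] Suppose also that $K=\calX=\T^d$ and that $\partial_1\ell$ is continuous. For a constant step $h\le\bar h$, stationary laws exist. Moreover, for every $\varepsilon>0$ there is $\tau>0$ such that
\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\E\,a(e^{\tau\Delta}\rho_j)\le\varepsilon
\qquad\text{for every }\rho_0 .
\]
\end{enumerate}
\end{cor}

The loss function and the target enter these statements only through (A2). Part (iii) says that the concentration is visible at a fixed resolution $\sqrt\tau$. It applies in particular to empirical measures, and the resolution does not depend on the number of particles.

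We turn to the Gaussian approximation. We take it in continuous time, where it remains a flow of diffeomorphisms. Let $\calX=\T^d$. Let $(f_j)$ list the pairs $\sqrt2\cos(\xi\cdot x)$, $\sqrt2\sin(\xi\cdot x)$, one pair for each frequency $\pm\xi\ne0$, and put $\lambda_j:=|\xi|^2$. Fix amplitudes $c_j\ge0$, equal within each pair, with $\sum_jc_j^2\lambda_j^s<\infty$ for some $s>0$. With $v_j:=c_j\nabla f_j/\lambda_j$, consider
\begin{equation}\label{eq:flow}
dX_t(x)=\sum_jv_j(X_t(x))\,dY_t^j,\qquad dY^j_t=b_t^j\,dt+dW_t^j,\qquad\rho_t=(X_t)_\#\rho_0 ,
\end{equation}
where $X_0=\Id$ and the $W^j$ are independent Brownian motions. The feedback $b$ is any progressively measurable process with $|b_t|_{\ell^2}\le B$. Section~\ref{subsec:moments} derives~\eqref{eq:flow} from~\eqref{eq:SGD} by matching mean and covariance.

\begin{thm}\label{thm:gauss}
For every $\rho_0$, every $T>0$, and every finite union $I$ of pairs,
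\[
\frac1T\int_0^T\E\,a(\rho_t)\,dt\le\frac{5\sqrt{B^2+|I|/T}}{\sum_{j\in I}c_j}.
\]
If $\sum_jc_j=\infty$, the left side tends to zero as $T\to\infty$, and every stationary solution is almost surely singular.
\end{thm}

For smooth noise we need some structure in the drift. Call $G$ a \emph{cylinder functional} if it is a smooth function of finitely many moments $\rho(f_i)$. For a trigonometric polynomial field $v$, put
\[
L_vG(\rho):=\int v\cdot\nabla_x\frac{\delta G}{\delta\rho}(\rho)\,d\rho,\qquad L_j:=L_{v_j}.
\]
This is the derivative of $G$ along the flow of $v$, and it is again a cylinder functional. For the entropy, the corresponding derivative is $L_jH:=c_j\rho(f_j)$. Given $N\in\R$ and a cylinder functional $\Psi$, the feedback
\begin{equation}\label{eq:langevin}
b^*_j(\rho):=-\tfrac12L_j(NH+\Psi)(\rho)
\end{equation}
makes~\eqref{eq:flow} a Langevin dynamics with formal Gibbs weight $e^{-NH-\Psi}$.

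\begin{thm}\label{thm:smooth}
Suppose that only finitely many $c_j$ are nonzero, and that these include the pairs with frequencies $\xi$ and $2\xi$ for some $\xi$. Let $\Psi$ be any cylinder functional and let $N\in\R\setminus\{1,2,3,\dots\}$. There is $\varepsilon>0$ such that, if $|b_t-b^*(\rho_t)|\le\varepsilon$ for all $t$ and $H(\rho_0)<\infty$, then
\[
\liminf_{T\to\infty}\frac{\E H(\rho_T)}{T}\ge\varepsilon .
\]
\end{thm}

Thus the entropy diverges even when the drift penalizes it with an arbitrarily large weight $N$.

\subsection{Proof of the main result}

We first construct the mark left by one step. Write $U_{\theta,r}$ for the isometry associated with $T^h_{\theta,r}$.

\begin{lem}\label{lem:mark}
Let $x_0$ be $(k,q)$-exposed with $q>2k-3$. There is $\chi\in C_c^\infty(\calX;[0,1])$, equal to one near $x_0$, with the following property. For all sufficiently small $h,\delta>0$ there are vectors $e_{\theta,r}\in\bH$, $|r|\le R$, such that:
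\begin{enumerate}
\item[(a)] For every $r$ and $f$, one has $\int\langle e_{\theta,r},f\rangle^2\mu(d\theta)\le C\delta^{q+1}\|f\|^2$. Also $\|e_{\theta,r}\|^2\le C\delta$.
\item[(b)] Let $A>0$, and let $\psi\ge0$ satisfy $\|\psi\|\le1$ and $\mathsf a:=\langle\chi,\psi\rangle\ge C\delta$. On a set of $\theta$ of $\mu$-measure at least $c\,\mathsf a^2-C/A$,
\[
|\langle e_{\theta,r},U_{\theta,r}\psi\rangle|\ge c\,h|r|\,\delta^{k-1}\mathsf a-A^{1/2}\delta^{(q+1)/2}
\qquad\text{for all }|r|\le R .
\]
\end{enumerate}
The constants do not depend on $h,\delta,A$ or $\psi$.
\end{lem}

\begin{proof}
\emph{Step 1: the test functions.} Choose balls $O,\Theta$ so small that Lemma~\ref{lem:orth} applies and that conditions 1 and 2 of Definition~\ref{def:exposed} hold on a neighborhood of their closures. We may assume that $\alpha:=k\phi_1|\nabla_xp|^2$ and $\nabla_\theta p$ stay close to their nonzero values at $(x_0,\theta_0)$. The sections of $\{|p|\le2\delta\}\cap(O\times\Theta)$, in either variable, then have volume at most $C\delta$.

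Take $w=w_0^{(q+1)}$, where $w_0\in C_c^\infty(-1,1)$ and $w_0^{(q+2-k)}(0)\ne0$. With the convention $s_+^0=\mathbf 1_{s>0}$, put
\[
w_*(s):=s_+^{k-1}w'(s)+\tfrac{k-1}2s_+^{k-2}w(s).
\]
Integration by parts gives
\[
\int w_*\,ds=-\frac{k-1}2\int_0^\infty s^{k-2}w\,ds=\frac{(-1)^k(k-1)!}{2}\,w_0^{(q+2-k)}(0)\ne0 .
\]
Fix $\eta\in C_c^\infty(\Theta)$ with $\eta\ge0$ and $\eta(\theta_0)>0$. The surface integral
\[
\mathsf m(x,t):=\int_{\{\theta:\,p(x,\theta)=t\}}\frac{\eta\,\alpha}{|\nabla_\theta p|}
\]
is continuous and is nonzero at $(x_0,0)$. Choose $\chi$ with compact support in the part of $O$ where $\mathsf m(\cdot,0)\ne0$.

Let $S:=\Id-h(r\nabla_x\phi_0+\nabla V)$ be the smooth part of $T:=T^h_{\theta,r}$, defined near $\overline O$. Set
\[
e^0_\theta:=\chi\,\eta(\theta)\,w(p/\delta),\qquad
e_{\theta,r}:=(e^0_\theta J_S^{-1/2})\circ S^{-1},
\]
both extended by zero. For fixed $r$, the function $e_{\theta,r}$ has the form $\tilde\chi\,w(\tilde p/\delta)$ with $\tilde p=p(S^{-1}x,\theta)$. As $h\to0$, the map $S$ tends to the identity with all derivatives in $(x,\theta)$, uniformly in $r$. Lemma~\ref{lem:orth} and the bound on the slab give (a). The same bounds hold for $e_\theta^0$.

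\emph{Step 2: the effect of the kink.} The map $T^{-1}$ is $2$-Lipschitz, and $T-S=\mathcal O(h)$ on $O$. Hence $e_{\theta,r}\circ T$ vanishes outside $O$ for small $h$. On $O$, formula~\eqref{eq:half} gives
\[
U_{\theta,r}^*e_{\theta,r}=(e^0_\theta\circ G)J_G^{1/2},\qquad G:=S^{-1}\circ T .
\]
We have $T=S-hr\,p_+^{k-1}g_0$ with $g_0:=k\phi_1\nabla_xp+p\nabla_x\phi_1$. The fundamental theorem of calculus, applied to $S^{-1}$, yields
\[
G(x)=x-hr\,p_+^{k-1}g,\qquad g=g_0+\mathcal O(h),\qquad\nabla_xg=\mathcal O(1).
\]
Put $s:=p/\delta$ and $\epsilon:=hr\delta^{k-2}$. Since $|G(x)-x|\le Ch|p|$, both $e_\theta^0$ and $e_\theta^0\circ G$ vanish where $|s|>2$. Where $|s|\le2$, we have $g\cdot\nabla_xp=\alpha+\mathcal O(h+\delta)$ and $|\epsilon|\le Rh$. Therefore
\begin{align*}
w(p(G,\theta)/\delta)&=w(s)-\epsilon\alpha s_+^{k-1}w'(s)+\mathcal O(|\epsilon|(h+\delta)),\\
J_G^{1/2}&=1-\epsilon\alpha\tfrac{k-1}2s_+^{k-2}+\mathcal O(|\epsilon|(h+\delta)),\\
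\chi\circ G&=\chi+\mathcal O(|\epsilon|\delta).
\end{align*}
Multiplying these expansions, we obtain almost everywhere
\begin{equation}\label{eq:mark}
\bigl|U_{\theta,r}^*e_{\theta,r}-e^0_\theta+\epsilon\,\eta\chi\alpha\,w_*(s)\bigr|
\le C_1|\epsilon|\,\eta\,(h\chi+\delta)\mathbf 1_{\{|s|\le2\}\cap O}.
\end{equation}

\emph{Step 3: the mark is often large.} Let $\pm$ be the sign of $\alpha\int w_*$, and define
\[
\kappa(x,\theta):=\eta\bigl[\pm\chi\alpha\,w_*(s)-C_1(h\chi+\delta)\mathbf 1_{\{|s|\le2\}\cap O}\bigr],
\qquad
Q(\theta):=\int\kappa(x,\theta)\psi(x)\,dx .
\]
Neither depends on $r$. Since $\psi\ge0$, estimate~\eqref{eq:mark} implies
\begin{equation}\label{eq:marklower}
|\langle e_{\theta,r},U_{\theta,r}\psi\rangle|\ge|\epsilon|\,Q(\theta)-|\langle e^0_\theta,\psi\rangle| .
\end{equation}
By the coarea formula, $\int\eta\alpha\,w_*(p/\delta)\,d\theta=\delta\int w_*(s)\,\mathsf m(x,\delta s)\,ds$. For small $h$ and $\delta$ it follows that $\int\kappa\,d\theta\ge\delta(c\chi-C\delta\mathbf 1_O)$. Thus $\int Q\,d\theta\ge c\delta\mathsf a$ once $\mathsf a\ge C\delta$.

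The kernel $\kappa$ is bounded and supported in the slab, so Schur's test gives $\int Q^2d\theta\le C\delta^2$. For a small constant $c'$, the set $\{Q\ge c'\delta\mathsf a\}\subset\Theta$ carries at least half of $\int Q\,d\theta$. By the Cauchy--Schwarz inequality, its volume is at least $c\,\mathsf a^2$, and so is its $\mu$-measure. Finally, by (a) for $e_\theta^0$, the set where $\langle e_\theta^0,\psi\rangle^2>A\delta^{q+1}$ has $\mu$-measure at most $C/A$. Removing this set and using~\eqref{eq:marklower} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finitely many of the sets $\{\chi=1\}$ from Lemma~\ref{lem:mark} cover $K$. It therefore suffices to prove~\eqref{eq:main} for $\mathsf a_j:=\langle\chi,\psi_j\rangle$, where $\psi_j:=\psi_{\rho_j}$. Take $\bar h\le1$ so small that the lemma applies and that $T^h_{\theta,r}-\Id$ is $\frac12$-Lipschitz. Fix $n$ and set
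\[
\delta:=n^{-1/q},\qquad A:=A_n=h_n\delta^{k-1-(q+1)/2}.
\]
The $\mathsf a_j$ are bounded, so by enlarging $C$ we may assume that $A$ is large. Since $A\le\sqrt n$, the scale $\delta\le A^{-2/q}$ is then small. Let $e^j_{\theta,r}$ be the vectors of Lemma~\ref{lem:mark} for the step $h_j$. Call step $j$ \emph{marked} if
\[
\langle e^j_{\theta_j,r_j},\psi_{j+1}\rangle^2\ge A\delta^{q+1},
\]
and let $M$ be the number of marked steps $j<n$.

\emph{There are few marked steps.} Put $\omega_j:=(\theta_j,r_j)$ and $P:=\mu\otimes\varsigma$. By (A2), the law of $\omega$ is at most $\Lambda^nP^{\otimes n}$. Since $\delta=n\delta^{q+1}$, Lemma~\ref{lem:mark}(a) gives~\eqref{eq:bessel} with $\sigma^2=C\delta^{q+1}$. By~\eqref{eq:half}, Proposition~\ref{prop:marks} applies with $D=A/C$, and
\begin{equation}\label{eq:few}
\bP(M\ge Cn/\log A)\le e^{-n}.
\end{equation}

\emph{A density produces marked steps.} Let $\pi_j$ be the conditional probability that step $j$ is marked, given the earlier samples. Choose $r_*>0$ with $\Lambda\varsigma((-r_*,r_*))\le\frac12$. Given the earlier samples and $\theta_j$, we then have $|r_j|\ge r_*$ with probability at least $\frac12$.

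Suppose that $\mathsf a_j\ge A^{-1/(2q)}$. Since $q\ge2$ and $A$ is large,
\[
\mathsf a_j\ge C\delta,\qquad c\,\mathsf a_j^2-C/A\ge c\,\mathsf a_j^2/2,\qquad c\,r_*A\,\mathsf a_j-A^{1/2}\ge A^{1/2}.
\]
As $h_j\ge h_n$, Lemma~\ref{lem:mark}(b) gives $\pi_j\ge c\,\mathsf a_j^2/4$. In all cases, therefore,
\begin{equation}\label{eq:many}
\mathsf a_j^2\le C\pi_j+A^{-1/q}.
\end{equation}

\emph{Conclusion.} The inequality $1-(1-e^{-1})\pi_j\le e^{-\pi_j/2}$ and successive conditioning give $\E\exp\bigl(\frac12\sum_{j<n}\pi_j-M\bigr)\le1$. Hence $\frac12\sum_{j<n}\pi_j\le M+n/\log A$ outside an event of probability at most $e^{-n/\log A}$. Together with~\eqref{eq:few} and~\eqref{eq:many}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $A_n\le\sqrt n$, the probabilities in~\eqref{eq:main} are summable. This gives (i), by the Borel--Cantelli lemma. For a stationary chain, condition on $\rho_0$ and apply (i). Bounded convergence gives $\E a_K(\rho_0)=0$, which is (ii).

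In (iii) the chain is Feller on a compact space. Its stationary laws thus form a nonempty compact set, which contains every limit point of the time-averaged laws. The functional $\rho\mapsto a(e^{\tau\Delta}\rho)$ is weakly continuous, and it decreases as $\tau\downarrow0$ by Jensen's inequality. For singular $\rho$ it tends to zero, because $e^{\tau\Delta}\rho\to0$ almost everywhere and the square roots are bounded in $L^2$. By (ii) and Dini's theorem, its mean tends to zero uniformly over all stationary laws.
\end{proof}

\subsection{Proofs for the Gaussian flow}

Suppose first that $b=0$. The condition $\sum_jc_j^2\lambda_j^s<\infty$ makes $x\mapsto(\nabla v_j(x))_j$ bounded and H\"older continuous with values in $\ell^2$. Under this condition, Kunita's theorem~\cite[Theorem 4.6.5]{Kun90} shows that~\eqref{eq:flow} generates a flow $X_{t,t'}$ of $C^1$ diffeomorphisms, where $X_{t,t'}$ is a measurable function of the increments of $Y$ on $[t,t']$. For general $b$, Girsanov's theorem shows that the law of $Y$ on $[0,T]$ has relative entropy at most $\frac12\E\int_0^T|b_t|^2dt$ with respect to Wiener measure. In particular, the same description of the flow is valid.

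The matrices $\nabla v_j$ have rank at most one, and $\dv v_j=-c_jf_j$. So the Jacobian $J_t$ of $X_t$ satisfies $dJ_t=-J_t\sum_jc_jf_j(X_t)\,dY^j_t$. Over each pair we have $\sum f_j^2=2$, $\sum|\nabla f_j|^2=2\lambda_j$ and $\sum v_j\cdot\nabla v_j=0$. Write $\psi_t:=\psi_{\rho_t}$. Then $\langle\psi_t,f\rangle=\int f(X_t)J_t^{1/2}\psi_0\,dx$ and $H(\rho_t)=H(\rho_0)-\int\log J_t\,d\rho_0$. For smooth $f$ and cylinder $G$, It\^o's formula gives
\begin{align}
d\langle\psi_t,f\rangle&=\sum_j\bigl\langle\psi_t,\,v_j\cdot\nabla f-\tfrac12c_jf_jf\bigr\rangle\,dY_t^j+\mathcal O(1)\,dt,\label{eq:ito1}\\
dG(\rho_t)&=\sum_jL_jG\,dY_t^j+\tfrac12\sum_jL_j^2G\,dt.\label{eq:ito2}
\end{align}
If $H(\rho_0)<\infty$, then~\eqref{eq:ito2} also holds for $G=H$, with $\sum_jL_j^2H=\sum_jc_j^2$.

We next put Lemma~\ref{lem:backward} in continuous time. Let $t_i:=iT/n$, let $\omega_i$ be the path of increments of $Y$ on $[t_i,t_{i+1}]$, and let $P$ be Wiener measure. Let $I$ be finite, and let $F_i(\omega_{i+1},\dots,\omega_{n-1},z)$ take values in $\R^I$. Then
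\[
g_i:=\exp\Bigl(F_i\cdot(Y_{t_{i+1}}-Y_{t_i})-\frac{T}{2n}|F_i|^2\Bigr)
\]
has integral one in $\omega_i$. By Lemma~\ref{lem:backward} and~\eqref{eq:DV}, $\E\,\Xi\le\frac12\E\int_0^T|b_t|^2dt$.

In both applications below, the $\nu_\omega$-means of $F_i$ and $|F_i|^2$ are the values at $t_{i+1}$ of bounded continuous processes $\overline F$ and $\overline{|F|^2}$. Moreover, $\overline F$ is an It\^o process with bounded coefficients. Since $\overline F$ is evaluated at the right endpoint of each interval, the limit $n\to\infty$ produces a covariation:
\begin{equation}\label{eq:cont}
\E\sum_{j\in I}[\overline F{}^j,Y^j]_T
+\E\int_0^T\Bigl(\overline F\cdot b-\tfrac12\overline{|F|^2}-\tfrac12|b|^2\Bigr)dt
\le\E\,\KL(\nu_\omega\|\nu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\nu$ be the Gaussian law from Proposition~\ref{prop:marks}, and let $\nu_\omega$ be its translate by $|I|^{1/2}\psi_T$. The relative entropy is at most $|I|/2$. Let $\calU_i$ be the isometry associated with $X_{t_{i+1},T}$, and put
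\[
F_i^j:=\kappa\,|I|^{-1/2}z(\calU_if_j),\qquad j\in I,\qquad\kappa:=\sqrt{B^2+|I|/T}.
\]
Then $\overline F{}^j=\kappa\langle\psi_t,f_j\rangle$. Bessel's inequality gives $|\overline F|\le\kappa$ and $\overline{|F|^2}\le2\kappa^2$. Summing over pairs, we have
\[
\sum_{j\in I}\bigl(v_j\cdot\nabla f_j-\tfrac12c_jf_j^2\bigr)=\tfrac12\sum_{j\in I}c_j .
\]
Thus~\eqref{eq:ito1} and~\eqref{eq:cont} yield
\[
\frac\kappa2\sum_{j\in I}c_j\int_0^T\E\,a(\rho_t)\,dt
\le\kappa BT+\kappa^2T+\frac{B^2T+|I|}{2}\le\frac52\kappa^2T .
\]
This is the stated bound. For the last assertions, let $T\to\infty$ and then enlarge $I$, conditioning on $\rho_0$ in the stationary case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Suppose that the statement fails. Then there are $\varepsilon_l\to0$, solutions with $|b-b^*|\le\varepsilon_l$, and times $T_l\to\infty$ such that $H(\rho_0)$ and $\E H(\rho_{T_l})$ are at most $\varepsilon_lT_l$. Along a subsequence, the laws $T_l^{-1}\int_0^{T_l}\operatorname{Law}(\rho_t)\,dt$ converge to a law $\Pi$ on $\calP_2(\T^d)$. Put $I:=\{j:c_j>0\}$ and $L\cdot F:=\sum_{j\in I}L_jF^j$.

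\emph{Step 1: an inequality for $\Pi$.} Let $F$ be an $\R^I$-valued cylinder functional and let $M\ge1$. Let $\nu$ be Lebesgue measure on $(\T^d)^M$ and let $\nu_\omega:=\rho_T^{\otimes M}$. The relative entropy is $MH(\rho_T)$. Let $F_i$ be the value of $F$ at the empirical measure of the points $X_{t_{i+1},T}^{-1}(z_1),\dots,X_{t_{i+1},T}^{-1}(z_M)$.

Under $\nu_\omega$, these points are independent with law $\rho_{t_{i+1}}$. A bar therefore denotes the average over empirical measures of $M$ independent samples from $\rho_t$. Formula~\eqref{eq:ito2} applies to each empirical measure carried by the flow, so the covariation in~\eqref{eq:cont} is $\int_0^T\overline{L\cdot F}\,dt$. Divide~\eqref{eq:cont} by $T_l$ and let $l\to\infty$; the right side tends to zero. Then let $M\to\infty$, which removes the bars by the law of large numbers. We obtain
\begin{equation}\label{eq:fisher}
\E_\Pi[L\cdot F]\le\tfrac12\E_\Pi|F-b^*|^2 .
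\end{equation}

\emph{Step 2: equality is attained.} By~\eqref{eq:langevin} and~\eqref{eq:ito2}, the process $(NH+\Psi)(\rho_t)$ has drift $-2b^*\cdot b-L\cdot b^*$. Its expected increment over $[0,T_l]$ is $o(T_l)$. Hence $\E_\Pi[L\cdot b^*]=-2\E_\Pi|b^*|^2$, which says that $F=-b^*$ gives equality in~\eqref{eq:fisher}. The first variation at this $F$ must vanish:
\[
\E_\Pi[L_jG]=-2\E_\Pi[b_j^*G]\qquad\text{for all cylinder $G$ and all }j\in I .
\]
Apply this to $Ge^\Psi$, and let $\widetilde\E$ denote expectation under the probability measure proportional to $e^\Psi\Pi$. For $v=v_j$, $j\in I$, we find
\begin{equation}\label{eq:ibp}
\widetilde\E[\mathcal D_vG]=0\quad\text{for all cylinder }G,
\qquad
\mathcal D_vG:=L_vG+N\rho(\dv v)\,G .
\end{equation}

\emph{Step 3: brackets.} Since $\dv[v,v']=v\cdot\nabla\dv v'-v'\cdot\nabla\dv v$, we have $[\mathcal D_v,\mathcal D_{v'}]=\mathcal D_{[v,v']}$. The complex trigonometric polynomial fields satisfying~\eqref{eq:ibp} therefore form a Lie algebra. Put
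\[
\mathsf v_n:=-i\,e^{in\xi\cdot x}\,\xi/|\xi|^2,
\qquad\text{so that}\qquad
[\mathsf v_n,\mathsf v_{n'}]=(n'-n)\mathsf v_{n+n'},\quad\dv\mathsf v_n=ne^{in\xi\cdot x}.
\]
The algebra contains $\mathsf v_{\pm1}$ and $\mathsf v_{\pm2}$ by hypothesis, hence every $\mathsf v_n$.

\emph{Step 4: $N$ is a positive integer.} If $N=0$, then~\eqref{eq:ibp} with $v=\mathsf v_1$ and $G=\rho(e^{-i\xi\cdot x})$ reads $-1=0$. So $N\ne0$. Put $\mathsf p_n:=N\rho(e^{in\xi\cdot x})$. Then $\mathsf p_0=N$, and
\[
L_{\mathsf v_n}\mathsf p_{n'}=n'\mathsf p_{n+n'},
\qquad
n\,\widetilde\E[\mathsf p_nG]=-\widetilde\E[L_{\mathsf v_n}G].
\]
These relations express the mean of a monomial in the $\mathsf p_n$, $n\ne0$, through means of monomials with fewer factors. By induction, each such mean is a universal polynomial in $N$.

When $N$ is a positive integer, the empirical measure of $N$ independent uniform points satisfies~\eqref{eq:ibp}, by integration by parts on $(\T^d)^N$. The $\mathsf p_n$ are then the power sums of $N$ independent uniform points on the unit circle. Let $\mathsf e_r$ be the polynomial in $\mathsf p_1,\dots,\mathsf p_r$ that gives the $r$-th elementary symmetric function by Newton's identities. Distinct monomials in the $N$ points are orthonormal, so the mean of $|\mathsf e_r|^2$ is $\binom Nr$. Both sides are polynomials in $N$. For our value of $N$ we therefore also have
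\[
0\le\widetilde\E|\mathsf e_r|^2=\frac{N(N-1)\cdots(N-r+1)}{r!}\qquad\text{for all }r\ge1 .
\]
Since $N\ne0$, this forces $N\in\{1,2,\dots\}$, a contradiction.
\end{proof}

\begin{rmk}
The integer condition parallels the rigidity of the Dean--Kawasaki equation found by Konarovskyi, Lehmann and von Renesse~\cite{KLR19}. There it restricts the existence of solutions. Here solutions exist for every $N$, and it restricts their long-time behavior.
\end{rmk}

\section{Examples}\label{sec:examples}

\subsection{Two-layer networks}

Let $x=(x_1,x_2,x_3)\in\R\times\R^m\times\R$ collect the output weight, input weights and bias of a neuron, with $m\ge2$. Take
\[
\phi(x,\theta)=\tanh(x_1)\,\sigma(x_2\cdot\theta+x_3),\qquad\sigma(t)=\frac t{1+|t|}.
\]
Let $\theta$ have a density on the unit ball, bounded above and below. Use the square loss with labels as in Remark~\ref{rmk:A2}, with or without weight decay. Assumption~\ref{ass:main} then holds.

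Near zero, $\sigma(t)=t/(1-t)-2t_+^2/(1-t^2)$. For $p=x_2\cdot\theta+x_3$, the direction of $\nabla_xp=(0,\theta,1)$ is an immersion in $\theta$. So every neuron with $x_1\ne0$ and $|x_3|<|x_2|$ is $(2,m)$-exposed. These are the neurons with nonzero output whose kink crosses the data. Theorem~\ref{thm:main} applies on each compact set of them, with $\beta=\frac12-\frac1{2m}$, for every bounded target function.

\subsection{A deconvolution benchmark}

Let $\calX=\T^d$ and $\phi(x,\theta)=\varphi(x-\theta)$, where $\varphi(x)=(1-|x|^2)_+^k$, $k\ge2$ and $d>2k-3$. Let $\theta$ be uniform, $V=0$ and $\ell(f,y)=\frac12(f-y)^2$. Take $y=\int\varphi\,dx+\varepsilon$, with $\varepsilon$ uniform on $[-1,1]$. Then
\[
E(\rho)-\min E=\tfrac12\|\varphi*(\rho-1)\|^2,
\]
and the uniform density is a minimizer. For $p=1-|x-\theta|^2$, the map in~\eqref{eq:rank} is a system of polar coordinates. Every point is thus $(k,d)$-exposed.

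\begin{prop}\label{prop:benchmark}
Start this problem at the uniform density. For all sufficiently small steps,
\[
\E H(\rho_n)+2\sum_{j<n}h_j\,\E\bigl[E(\rho_j)-\min E\bigr]\le C\sum_{j<n}h_j^2 .
\]
\end{prop}

\begin{proof}
Since $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$,
\[
H(\rho_{j+1})-H(\rho_j)=-\int\log\det\bigl(\Id-h_jr_j\nabla^2\varphi(x-\theta_j)\bigr)d\rho_j
\le h_jr_j\,\Delta g(\theta_j)+Ch_j^2,
\]
where $g:=\varphi*(\rho_j-1)$. Given the past and $\theta_j$, the mean of $r_j$ is $g(\theta_j)$. The Poincar\'e inequality gives $\int g\Delta g\le-\|g\|^2$. Take expectations and sum over $j$.
\end{proof}

Take $k=2$ and $h_n=\bar h(n+1)^{-a}$. If $0<a<\frac12-\frac1{2d}$, the time-averaged expected excess loss tends to zero. Yet by Corollary~\ref{cor:main}(i), the time-averaged total variation distance to the minimizer tends to one almost surely. If $a>\frac12$, the expected entropy stays bounded, so $\E a(\rho_n)$ stays bounded away from zero. The exponent $\beta$ in Theorem~\ref{thm:main} therefore cannot be raised above $\frac12$, and it is asymptotically sharp as $d\to\infty$.

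For a constant step, the time-averaged expected excess loss is $\mathcal O(h)$ on every horizon. The density survives for $n\ll h^{-2}$ steps, and it is lost at most times once $n\gg h^{-2d/(d-1)}$.

\subsection{Reconstruction from random moments}\label{subsec:moments}

A trigonometric analogue of the moment problem in~\cite[Section 4.2]{OLY26} is
\[
\calE_\gamma(\rho)=\sum_jw_j\bigl(\tfrac12\rho(f_j)^2-\gamma^j\rho(f_j)\bigr).
\]
The measurements $\gamma^j$ are uncorrelated, with bounded means and variances $\sigma_j^2$. The weights $w_j$ and the variances are equal within pairs. The flow with drift $-\E u_\gamma$ and noise covariance $h\operatorname{Cov}(u_\gamma)$ is~\eqref{eq:flow} with
\[
c_j=\sqrt h\,w_j\sigma_j\lambda_j,\qquad b^j=-\frac{\rho(f_j)-\E\gamma^j}{\sqrt h\,\sigma_j}.
\]
If $\sum_j\sigma_j^{-2}<\infty$, then $B=\mathcal O(h^{-1/2})$. Suppose that $c_j\asymp\sqrt h\,j^{\beta-1}$ with $0<\beta<\frac12$, the modes being ordered by frequency. Theorem~\ref{thm:gauss}, with $T=nh$ and $|I|\asymp n$, then gives the bound $C/(hn^\beta)$. The same combination $hn^\beta$ thus governs SGD and its Gaussian approximation.

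Now keep only a finite set $I$ of modes, including two frequencies $\xi$ and $2\xi$. Take $w_j=1/\lambda_j$ and $\gamma^j=f_j(\gamma)$, where $\gamma$ is one sample from the uniform target. Then $c_j=\sqrt h$ on $I$, and $b=b^*$ with $\Psi=0$ and $N=2/h$. By~\eqref{eq:ito2},
\[
\frac d{dt}\E H(\rho_t)=\frac{h|I|}2-\sum_{j\in I}\E\,\rho_t(f_j)^2 .
\]
From the uniform density, the time-averaged excess loss is therefore at most $h|I|/4$. In the linearized dynamics each moment has stationary variance $h/2$, and the two terms cancel exactly. Nevertheless, Theorem~\ref{thm:smooth} shows that the entropy grows linearly whenever $2/h$ is not an integer.

The second frequency matters. With only the first frequency on the circle, the flow consists of M\"obius maps~\cite{MMS09}, and $\rho_t$ is a Poisson kernel with $|\rho_t(e^{ix})|^2=1-e^{-H(\rho_t)}$. The entropy then has drift $h-2(1-e^{-H})$, and its mean stays bounded for $h<2$.

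\section{Conclusion}\label{sec:conclusion}

For the problems considered here, SGD over $\calP_2$ has no equilibrium among densities, even when the minimizer is smooth and the step is arbitrarily small. Each step records its sample in the density, and a feedback that acts through noisy residuals cannot remove these records fast enough. Consequently, in the deconvolution benchmark a convergence theory in total variation or relative entropy requires nearly square-summable steps. Any time-uniform Gaussian approximation at constant step has to accommodate singular limits.

The results have definite limits. Theorem~\ref{thm:main} needs a kink of order $2\le k<(q+3)/2$, so it covers neither the ReLU, whose gradient is discontinuous, nor infinitely smooth features. For smooth coefficients we treat only Gaussian flows close to Langevin type, and both Gaussian theorems assume a homogeneous covariance that does not depend on the state. We have not determined the exact critical decay exponent in fixed dimension, nor the Hausdorff dimension of the stationary measures.

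\end{document}
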